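# Function Approximation with Three-Layer Spiked Random Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gelenbe, Mao, and Li proved that two feedforward versions of the random neural network (GNN), the bipolar GNN and the clamped GNN, can approximate every continuous function on $[0,1]^s$ uniformly. This paper gives a short proof of both results, using only Weierstrass' theorem, one elementary integral, and one explicit network. The same construction serves for any number of inputs, for coefficients of either sign, and for both models. It also shows that a single hidden layer is enough, with a width that depends on the function and on the accuracy required.**

***Index Terms*—Random neural networks, single hidden layer, spiked neural networks, universal approximation.**

## I. INTRODUCTION

Before a neural network is trained to reproduce an input–output mapping, one would like to know that some choice of its parameters comes close to that mapping. Guarantees of this kind are classical for the multilayer perceptron (MLP) [1]–[3] and for radial basis function networks [4]. In these models, the hidden units may be combined with arbitrary real coefficients.

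The random neural network, or GNN, introduced by Gelenbe [5], is a spiked model that has been applied to compression, segmentation, and optimization (see [6]). Its parameters are spike rates, so they cannot be negative, and the weights leaving a neuron cannot add up to more than its firing rate. An approximation theorem for the GNN has to respect both restrictions.

Gelenbe, Mao, and Li [7, Th. 5 and 6] obtained such a theorem for the bipolar GNN (BGNN) of [8] and for the clamped GNN (CGNN). They approximate the target by a polynomial in the variables $1/(1+x_i)$. Each power is realized by a chain of neurons, the chains are cascaded to handle several variables, and the terms are sorted by sign and summed. For the CGNN, the negative terms are rewritten and a second family of chains is needed. The depth grows with the degree, and three-layer networks are left for future work. The same authors later reduced the depth to $s$ hidden layers for $s$ inputs [9]. Yin [6, Sec. III] reports a further constructive proof. We have consulted only that summary and the abstracts of [9], so our detailed comparison is with [7].

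The proof below needs no chains, cascades, or sorting by sign. It rests on the observation that, for any nonnegative vector $w$ and any real number $a$, a *single* neuron can be excited with probability

$$\frac12\left(1+\frac{\delta a}{1+w\cdot X}\right),$$

where $X$ is the input and $\delta>0$ is small. The signed coefficient $a$ enters only as a small change in a positive arrival rate. Adding such neurons with equal weights gives any linear combination of the fractions $1/(1+w\cdot X)$, plus a constant. These combinations are dense, and the constant is removed by a negative neuron or by clamping.

Two ingredients are borrowed. The first is to obtain monomials by differencing with respect to the weights, a standard device for the MLP [3], [10], [11]; a signed sum much like our (8) is used in [12] to multiply inputs. We prove the case we need in full and do not claim it as new. The second is to form a sum with a neuron that receives equal excitation and inhibition, which comes from [7, Lemma 4]. The contribution here is the hidden neuron above and the resulting proof for both models.

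Section II recalls the models. Section III contains the whole proof, followed by remarks on the size of the network. Conclusions are drawn in Section IV.

## II. THE GNN AND ITS BIPOLAR EXTENSION

Each neuron $i$ of a GNN holds a nonnegative integer potential. An excitatory spike raises the potential by one, and an inhibitory spike lowers it by one unless it is zero. Spikes of the two kinds arrive from outside in independent Poisson streams, of rates $\Lambda(i)\ge0$ and $\lambda(i)\ge0$ respectively.

While its potential is positive, the neuron fires at rate $r(i)>0$, losing one unit each time. The spike reaches neuron $j$ as excitation with probability $\omega^+(i,j)/r(i)$, or as inhibition with probability $\omega^-(i,j)/r(i)$. With the remaining probability it leaves the network. Thus the weights $\omega^\pm(i,j)$ are admissible exactly when they are nonnegative and

$$\sum_j\big[\omega^+(i,j)+\omega^-(i,j)\big]\le r(i). \tag{1}$$

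The total arrival rates $\lambda^\pm(i)$ and the excitation probabilities $q_i$ are given by

$$\lambda^+(i)=\Lambda(i)+\sum_j q_j\,\omega^+(j,i),\qquad \lambda^-(i)=\lambda(i)+\sum_j q_j\,\omega^-(j,i), \tag{2}$$

$$q_i=\frac{\lambda^+(i)}{r(i)+\lambda^-(i)}. \tag{3}$$

In a feedforward network these equations determine the $q_i$ uniquely, one layer after another. The approximation theorems are statements about this solution. The next result serves only to explain its meaning.

*Theorem 1 ([5]):* If (2) and (3) have a solution with $0\le q_i<1$ for all $i$, then the stationary probability of the vector of potentials $(k_i)$ is $\prod_i(1-q_i)q_i^{k_i}$.

The value read from an output neuron is its average potential,

$$A_i=\frac{q_i}{1-q_i}. \tag{4}$$

### A. The Bipolar Model

A BGNN [8] may contain negative neurons in addition to the positive ones just described. A negative neuron is the mirror image of a positive one: its potential is nonpositive, and the two kinds of spikes exchange roles. For such a neuron, (3) and (4) become

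$$q_i=\frac{\lambda^-(i)}{r(i)+\lambda^+(i)},\qquad A_i=-\frac{q_i}{1-q_i}. \tag{5}$$

The only negative neuron used below sends no spikes to other neurons, so (2) applies unchanged.

Call a neuron *balanced* if $\lambda^+(i)=\lambda^-(i)$. If $T$ is this common value, then (3)–(5) give

$$q_i=\frac{T}{r(i)+T}<1,\qquad A_i=\pm\frac{T}{r(i)}, \tag{6}$$

where the sign is that of the neuron.

## III. THREE-LAYER GNN MODELS FOR FUNCTION APPROXIMATION

Let $s\ge1$ and $X=(x_1,\dots,x_s)\in[0,1]^s$. A *three-layer network* consists of the following layers, with connections only from each layer to the next.

- The input layer has neurons $I_1,\dots,I_s$. As in [7], $\Lambda(I_i)=x_i$, $\lambda(I_i)=0$, and $r(I_i)=1$, so that $q_{I_i}=x_i$. No other parameter of the network depends on $X$.
- The hidden layer has neurons $H_1,\dots,H_n$.
- The output layer has one or two neurons, whose average potentials are read.

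We need two lemmas. The first supplies the approximating functions.

*Lemma 1:* Let $f:[0,1]^s\to\mathbb R$ be continuous and let $\epsilon>0$. There are $n\ge1$, real numbers $a_j$, and vectors $w_j=(w_{j1},\dots,w_{js})\in[0,\infty)^s$ such that

$$g(X)=\sum_{j=1}^n\frac{a_j}{1+w_j\cdot X} \tag{7}$$

satisfies $\sup_{X\in[0,1]^s}|f(X)-g(X)|<\epsilon$.

*Proof:* The functions (7) form a vector space that contains the constants. By Weierstrass' theorem, the polynomials are uniformly dense in $C([0,1]^s)$ (see [13, Th. 7.32]). It therefore suffices to approximate a monomial $M=u_1\cdots u_v$, where $v\ge1$ and each $u_l$ is one of $x_1,\dots,x_s$, with repetitions allowed. For $h>0$,

$$\frac1{h^v}\int_{[0,h]^v}\frac{M\,dt_1\cdots dt_v}{(1+t_1u_1+\cdots+t_vu_v)^{v+1}}
=\frac1{v!\,h^v}\sum_{S\subseteq\{1,\dots,v\}}\frac{(-1)^{|S|}}{1+h\sum_{l\in S}u_l}. \tag{8}$$

This is the fundamental theorem of calculus applied once in each $t_l$, because the integrand equals

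$$\frac{(-1)^v}{v!}\,\frac{\partial^v}{\partial t_1\cdots\partial t_v}\,\frac1{1+t_1u_1+\cdots+t_vu_v}.$$

The right side of (8) has the form (7). The left side lies between $(1+vh)^{-v-1}M$ and $M$. Since $0\le M\le1$, it tends to $M$ uniformly as $h\to0$. ∎

The second lemma realizes any function (7), up to a constant, with one hidden neuron per term.

*Lemma 2:* For every $g$ of the form (7), there are a constant $K>0$ and a three-layer GNN with one output neuron $O$ such that $A_O=g(X)+K$ on $[0,1]^s$.

*Proof:* Take $\delta>0$ so small that $\delta|a_j|<1$ for all $j$ and $3\delta\sum_jw_{ji}\le1$ for all $i$. Choose the following parameters, with all remaining weights and outside arrival rates equal to zero:

- $\omega^+(I_i,H_j)=\delta w_{ji}$ and $\omega^-(I_i,H_j)=2\delta w_{ji}$;
- $\Lambda(H_j)=\delta(1+\delta a_j)$ and $r(H_j)=2\delta$;
- $\omega^+(H_j,O)=\omega^-(H_j,O)=\delta$ and $r(O)=\delta^2/2$.

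All of these are nonnegative. Condition (1) holds at each $I_i$ by the choice of $\delta$, and at each $H_j$ with equality. From (2) and (3),

$$q_{H_j}=\frac{\delta(1+\delta a_j)+\delta\,w_j\cdot X}{2\delta+2\delta\,w_j\cdot X}
=\frac12\left(1+\frac{\delta a_j}{1+w_j\cdot X}\right)\in(0,1). \tag{9}$$

The neuron $O$ is balanced, with $T=\delta\sum_jq_{H_j}$. Hence (6) gives

$$A_O=\frac2\delta\sum_{j=1}^nq_{H_j}=\frac n\delta+g(X), \tag{10}$$

and we take $K=n/\delta$. ∎

It remains to remove the constant. The next two statements are Theorems 5 and 6 of [7], with the added conclusion that three layers suffice. For $s=1$ they give Theorems 3 and 4 of that paper.

*Theorem 2 (Bipolar GNN):* Let $f:[0,1]^s\to\mathbb R$ be continuous and let $\epsilon>0$. There is a three-layer feedforward BGNN, with a positive output neuron $O$ and a negative output neuron $O'$, whose output

$$y(X)=A_O+A_{O'}=\frac{q_O}{1-q_O}-\frac{q_{O'}}{1-q_{O'}}$$

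satisfies $\sup_{X\in[0,1]^s}|f(X)-y(X)|<\epsilon$.

*Proof:* Take $g$ from Lemma 1 and its network from Lemma 2. Add an unconnected negative neuron $O'$ with $\Lambda(O')=\lambda(O')=K$ and $r(O')=1$. By (6), $A_{O'}=-K$, so $y=g$. ∎

*Theorem 3 (Clamped GNN):* Let $f:[0,1]^s\to\mathbb R$ be continuous and let $\epsilon>0$. There are a three-layer feedforward GNN with output neurons $O$ and $O'$, and a real clamping constant $c$, such that

$$y(X)=A_O+A_{O'}+c$$

satisfies $\sup_{X\in[0,1]^s}|f(X)-y(X)|<\epsilon$.

*Proof:* Use the same network with $O'$ positive, so that $A_{O'}=K$. With $c=-2K$ we again have $y=g$. ∎

In Theorem 3 one can also delete $O'$ and take $c=-K$, so a single output neuron is enough.

All hidden and output neurons above have $q<1$. Under the input convention of [7], however, $q_{I_i}=1$ when $x_i=1$. To make Theorem 1 applicable on the whole closed cube, double the firing rate and the outgoing weights of each input neuron. Then $q_{I_i}=x_i/2$, while (1) still holds and the products $q_{I_i}\omega^\pm(I_i,H_j)$ are unchanged. The output is therefore the same.

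### A. Size of the Approximating Network

The following remarks are not needed for the proof.

*Width.* Suppose that $\sup|f-P|<\epsilon$ for a polynomial $P$ of total degree at most $D$. Apply (8) with the same small $h$ to all nonconstant monomials of $P$. Every vector $w_j$ is then $h$ times a vector of nonnegative integers whose sum is at most $D$. After equal fractions are collected, at most $\binom{D+s}{s}$ hidden neurons remain. The same count is known for the MLP [14].

*Depth.* The hidden layer cannot be omitted. Suppose that both output neurons receive spikes only from the input neurons and from constant outside streams, and that both have $q<1$ on the cube. By (2)–(5), each average potential is then a ratio of affine functions of $X$ with positive denominator. Along the $x_1$-axis, $y$ is thus a polynomial of degree at most two divided by a positive function, so it changes sign at most twice. Approximating $\cos 3\pi x_1$ with error less than one requires three changes of sign.

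## IV. CONCLUSIONS

The uniform approximation of continuous functions on $[0,1]^s$ by the bipolar and clamped GNN follows from Weierstrass' theorem and the identities (8)–(10). The argument is constructive once an approximating polynomial is given, and it yields the three-layer networks proposed as future work in [7]. The shallow construction has a numerical cost. The coefficients in (8) grow like $h^{-v}$, so high accuracy can lead to small firing rates and a large constant $K$. We have not determined what accuracy is attainable when the average potentials must stay below a prescribed bound.
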